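# One Water Tank Suffices: Safety of Parallel Threshold Controllers Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lunel, Mitsch, Boyer and Talpin compose reactive controllers by giving each its own timestamp and bounding the time between its executions. We show that their proof rules cannot be made complete, even for controllers like those of their running example. Safety is undecidable for a single water tank with piecewise constant flow and a fixed, large number of two-threshold controllers. Each controller reads only the water level and sets one on/off valve. In our construction, an overflow that is possible at all is also possible under a slightly smaller reactivity bound. It follows that some safe tanks have no first-order composition invariant. If the same controllers share one timestamp, safety is decidable in polynomial space and a linear invariant always exists.

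## 1 Introduction

A *computer-controlled system* (CCS) couples a physical plant with programs that sample it and act on it. Lunel, Mitsch, Boyer and Talpin [1] verify such systems modularly in differential dynamic logic (dL). Each controller has its own timestamp and must run at least once every $\delta$ time units, where $\delta$ is its *reactivity*. Safety of the composition is derived from component contracts and a *composition invariant*.

These rules are sufficient conditions, and [1] proposes to weaken their hypotheses. We ask whether this can lead to a complete rule, at least for systems like the running example of [1], where a water level is regulated by thresholds. Such systems lack the usual ingredients of undecidability proofs. There is one physical variable, and it is never reset. The controllers do not communicate, read the clock, or store anything beyond their valve position. They cannot choose when they run.

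We prove that safety is nevertheless undecidable (Thm. 1). With a shared timestamp it is decidable (Prop. 1), so the independent timestamps of parallel composition cause the difficulty.

The proof uses deadlines as memory. After the level crosses a threshold, the controller may wait up to $\delta$, so its deadline records the crossing time. When it switches, it changes the flow and shifts later crossing times. We make these shifts carry a point of the plane. Each oscillation of the level applies an affine map to this point, selected by the height of the peak. A monotonicity argument shows that no other schedule does better.

Sec. 2 recalls dL. Sec. 3 defines the tanks and treats one timestamp. Sec. 4 proves the lower bound, and Sec. 5 discusses earlier work.

## 2 Differential Dynamic Logic

Hybrid programs [2] consist of assignments $x:=\theta$, tests $?\varphi$ and differential equations $\{x'=\theta\ \&\ Q\}$, which may run for any duration while $Q$ holds. They are combined by sequence $\alpha;\beta$, choice $\alpha\cup\beta$ and repetition $\alpha^*$. The formula $[\alpha]\varphi$ says that $\varphi$ holds after every run of $\alpha$.

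A *loop invariant* for $\mathit{Init}\to[\alpha^*]G$ is a formula $I$ such that $\mathit{Init}\to I$, $I\to[\alpha]I$ and $I\to G$ are valid. The composition proofs of [1] use the conjunction of the assumptions, the guarantees and the composition invariant as such an $I$.

## 3 Computer-Controlled Systems

### 3.1 Modeling a Tank

**Definition 1 (Relay).** A *relay* with rational thresholds $L<H$ and valve $b\in\{0,1\}$ is the program

$$\mathit{xm}:=x;\ \big((?\mathit{xm}\ge H;\ b:=1)\ \cup\ (?\mathit{xm}\le L;\ b:=0)\ \cup\ {?L<\mathit{xm}<H}\big).$$

It is *on* if $b=1$ and *off* if $b=0$.

This is the controller of [1, Example 1], with the valve positions renamed and a third branch added. Without that branch, the level could not stay between the thresholds for longer than $\delta$.

**Definition 2 (Tank).** A *tank* has relays $\mathit{rel}_1,\dots,\mathit{rel}_n$, each with its own valve and measurement variable, and a flow $a_0+\sum_k a_kb_k$ with rational coefficients. We call $a_k$ the *weight* of relay $k$. Following [1], the parallel composition with reactivity $\delta$ is

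$$\mathbf{Par}_\delta\equiv\Big(\big\{x'=a_0+\textstyle\sum_k a_kb_k,\ t'=1\ \&\ x\ge0\wedge\bigwedge_k t\le\tau_k+\delta\big\}\ \cup\ \bigcup_k\big(?t\le\tau_k+\delta;\ \mathit{rel}_k;\ \tau_k:=t\big)\Big)^*.$$

The condition $\mathit{Init}$ fixes the valves, a rational level in $[3,7]$, and $t=\tau_k=0$. The system is *safe* if $\mathit{Init}\to[\mathbf{Par}_\delta]\,3\le x\le7$ is valid.

### 3.2 Verification with One Timestamp

Let $\mathbf{Seq}_\delta$ be the CCS with the single reactive controller $\mathit{rel}_1;\dots;\mathit{rel}_n$ and one timestamp $\tau$.

**Proposition 1.** *For rational $\delta$, safety of $\mathbf{Seq}_\delta$ is decidable in polynomial space. Every safe instance has a loop invariant in linear arithmetic.*

*Proof.* Write $a(b)$ for the flow under valves $b$. Let $N$ be a common denominator of the thresholds, the initial level and all $\delta a_k$. A *region* is a point $k/N$ or an open interval $(k/N,(k+1)/N)$.

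If an execution ends in $(b,x)$, the next one can occur at any level between $x$ and $x+\delta a(b)$. The regions met by this interval depend only on $b$ and the region of $x$. The new valves depend only on $b$ and the new region. So safety is a reachability question in a graph whose nodes have polynomial size. The invariant states that $0\le t-\tau\le\delta$, and that $b$ and the region of $x-a(b)(t-\tau)$ form a reachable node. ∎

## 4 Parallel Composition

Fix a two-counter machine $\mathcal M$ whose halting problem, for an input $\omega$ in its first counter, is $\Sigma^0_1$-complete [3].

**Theorem 1 (Undecidability for one tank).** *For every rational $\delta>0$ there is a computable family of tanks $\mathcal T_\omega$, differing only in the lower thresholds of four relays, such that:*

1. *if $\mathcal M$ does not halt on $\omega$, then $\mathbf{Par}_\delta$ is safe for $\mathcal T_\omega$;*
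2. *if $\mathcal M$ halts on $\omega$, then $\mathbf{Par}_{\delta'}$ exceeds level $7$ for some $\delta'<\delta$, and hence so does $\mathbf{Par}_\delta$.*

*Both statements hold however a relay treats a reading that equals a threshold.*

**Corollary 1.** *Safety of $\mathbf{Par}_\delta$ is $\Pi^0_1$-complete for a fixed number of relays. Every sound calculus with recursively enumerable theorems fails to prove infinitely many safe instances. Infinitely many safe instances have no loop invariant in first-order real arithmetic, even with real coefficients.*

*Proof.* For a fixed sequence of branches, the existence of an unsafe run is a question in linear arithmetic. So the unsafe instances are enumerable, and Thm. 1 gives completeness. In particular, no enumerable set of safe instances misses only finitely many.

The instances with a first-order invariant are enumerable. For each formula with symbolic coefficients, the existence of values that make it an invariant is a sentence of real arithmetic, which is decidable [4]. ∎

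We now prove Thm. 1. By rescaling time we take $\delta=1$. We construct a tank with safe range $[-4,x_{\max}]$, which an affine change of the level turns into $[3,7]$.

### 4.1 Deadlines

A relay is *enabled* if it is off and $x\ge H$, or on and $x\le L$. It is *overdue* if the inequality is strict. A *path* is a trajectory of the level and the valves in which relays switch only when enabled, and none stays overdue for more than one time unit. A path can always be prolonged.

**Lemma 1.** *Every run of $\mathbf{Par}_1$ yields a path. Conversely, suppose that in a finite path with $x\ge0$ relays switch only when overdue, and each period during which a relay is enabled is shorter than $\delta'$. Then the path is a run of $\mathbf{Par}_{\delta'}$.*

*Proof.* Executing an overdue relay switches it, which gives the first claim. For the second, execute each relay at its switches and at sufficiently many times when it is not enabled. Neither argument depends on how ties are treated. ∎

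Consider a *sweep*, that is, a monotone part of a path. A *window* is a relay that becomes overdue at a certain level, stays overdue until it switches, and by switching lowers the speed $|x'|$. We say that it *opens* and *closes*. It may open before the sweep starts. It is *punctual* if it closes exactly one time unit after opening.

Let $c_k$ be the distance from the start of the sweep at which window $k$ closes. Put $c_k=0$ if the relay has already switched. Stars denote values in a reference sweep.

**Lemma 2 (Comparison).** *Let a reference sweep with punctual windows have speed $W(s)+\sum_{k:\,s<c_k^*}|a_k|$ at distance $s$. Let a second sweep over the same levels have speed at most $W(s)+\sum_{k:\,s<c_k}|a_k|$. Suppose that each window opened before the start closes no later, or at no greater distance, than in the reference. Then the second sweep is nowhere faster.*

*Proof.* Suppose that $c_k>c_k^*$ for some $k$, and take such a $k$ with least $c_k^*$. Up to distance $c_k^*$ the second sweep is nowhere faster. If $k$ opens during the sweep, it has therefore been overdue for at least one time unit at $c_k^*$. If it opened earlier, the hypothesis applies. In both cases $c_k\le c_k^*$, a contradiction. ∎

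Next, consider paths depending on a small column vector $\xi\in\mathbb R^2$, the *signal*. Suppose that their events have the same order, their windows are punctual, and all other switches occur at fixed levels. Values for $\xi=0$ are called *nominal*. A window has *tail* $S$, a row vector, if its age at the current level exceeds the nominal age by $S\xi$. The *gain* of a window is $|a_k|$ divided by the speed just after it closes.

**Lemma 3 (Edges).** *A window opens with tail $0$. When a window with tail $S$ and gain $g$ closes, the* edge *$gS$ is added to all other tails. The time between two levels exceeds its nominal value by the sum of the edges added in between, applied to $\xi$.*

*Proof.* Closing earlier by $S\xi$ loses the distance $|a_k|S\xi$. So all later levels are reached later by $gS\xi$. ∎

A *block* consists of two windows that close consecutively. Let their tails just before the block be $S$ and $S'$. For any $\alpha,\beta>0$, Lemma 3 shows that

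$$\text{gains }\frac{\alpha}{1+\beta}\text{ and }\beta\text{ add the total edge }\alpha S+\beta S'. \tag{1}$$

They divide the speed by $1+\alpha+\beta$.

### 4.2 Planar Contractions

The tank will be able to apply affine maps $f_1,\dots,f_r$, called *letters*, to a point $\pi=(y,z)$. Each letter must contract much more strongly than the preceding one, and only three tests will be available. We first show that this suffices.

A *play* applies a finite sequence of letters to a starting point. It is *legal* if $y\ge0$ whenever a letter is applied, and $y\le2z$ whenever $f_r$ is applied. It is *strictly legal* if these inequalities are strict. Given a linear form $\ell$ and a point $p$, it *wins* if its last point $\pi$ has $\ell(\pi)>\ell(p)$.

**Lemma 4.** *There are integers $r,B\ge2$ with the following property. For every rational linear form $\ell$ that is not a multiple of $y$, there are a rational point $p$ and rational matrices $M_1,\dots,M_r$ of positive determinant such that the following holds for all large integers $\Gamma$. There are rational letters $f_s$ with linear parts $B^{-N_s}M_s$, where $N_1\ge\Gamma$ and $N_{s+1}\ge N_s+\Gamma$, and computable starting points $\pi_\omega$, such that:*

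1. *all plays stay in one bounded set;*
2. *if $\mathcal M$ halts on $\omega$, some strictly legal play from $\pi_\omega$ wins;*
3. *if some legal play from $\pi_\omega$ wins, then $\mathcal M$ halts on $\omega$.*

*Proof.* **Codes.** We use the arithmetic coding of Minsky [3] and Conway [5]. Give the states of $\mathcal M$ distinct primes greater than $3$, and let $d$ be $6$ times their product. A *code* of a configuration is the product of its state prime, $2^{c}3^{c'}$ for its counters $c,c'$, and any positive integer coprime to $d$.

The residue $j\in\{1,\dots,d\}$ of a code $n$ modulo $d$ determines the state and the outcomes of the zero tests. So the next configuration has code $q_jn$, for a rational $q_j$ whose denominator divides $j$ and $d$. For halting and unused residues put $q_j=1$.

**Letters.** Put $B=32d$ and $\zeta_j=j/(4d)$. Put $\chi_j=3/4$ for halting residues and $\chi_j=1$ otherwise.

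Choose $p$ with $y(p)<-1$ such that $\ell(p)$ exceeds all values of $\ell$ on the discs of radius $1/2$ around $(0,0)$ and $(0,1)$. Choose a rational $M$ of positive determinant with $\ell(M\pi)=z-y/2$. Each of the following $r=2d+2$ letters has its own factor $\lambda=B^{-N}$:

$$\begin{aligned}
\mathit{halt}(\pi)&=p+\lambda M(\pi-(0,1)),\\
\mathit{loop}_j(y,z)&=\lambda\,\big(\zeta_jz+B^d(y-\zeta_jz),\ z\big),\\
\mathit{enter}_j(y,z)&=\lambda\,\big(\zeta_jz+(\chi_j-\zeta_j)B^jy,\ z\big),\\
\mathit{reset}(y,z)&=\big(\lambda(2y-z),\ 1+2\lambda(z-y)\big).
\end{aligned}$$

They are numbered in this order, so $f_r=\mathit{reset}$.

**Exponents.** For a large $A$, choose $\mu_1<\dots<\mu_d$ in $[A,1.2A]$ with gaps at least $\Gamma$, where $\mu_j$ is $q_j$ times an integer congruent to $1$ modulo $d$. Let $n_*$ be a large multiple of $d$. Take the exponents

$$N(\mathit{halt})=\Gamma,\qquad N(\mathit{loop}_j)=d\mu_j,\qquad N(\mathit{reset})=\lceil0.8An_*\rceil,$$
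$$N(\mathit{enter}_j)=\mu_j(j+n_*)-n_*-N(\mathit{reset}).$$

These are integers. As $n_*\to\infty$, the ratios $N(\mathit{enter}_j)/n_*$ tend to distinct values in $[0.1A,0.4A]$. So the exponents have the required order and gaps.

For large $\Gamma$, each letter maps the disc of radius $|p|+2$ around the origin into the disc of radius $1/2$ around $p$, $(0,0)$ or $(0,1)$. This gives claim 1. It also shows that *halt* can only be the last letter of a legal play. A play wins exactly when it ends by applying *halt* to a point with $z-1>y/2$.

**Simulation.** A code $n>n_*$ is represented by the point $(B^{-e},1)$, where $e=n-n_*$. Let $\pi_\omega$ represent a code of the initial configuration.

Write $\rho=y/z$. Call a point with $z>0$ *dead* if $\rho<0$, or if $\rho>2$ and $z\le1/2$. In the first case no letter is legal. In the second, *reset* is illegal, *halt* loses, and the other letters lead to dead points.

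Now consider a point that represents $n$, or is obtained from it by $\mathit{enter}_j$ followed by $k$ letters $\mathit{loop}_j$. In the latter case,

$$\rho=\zeta_j+(\chi_j-\zeta_j)B^{\,j+dk-e}.$$

If $j+dk>e$, this point is dead. Otherwise *halt* loses, and:

- Any other *loop* letter leads to a dead point. Indeed, $\rho$ differs from its $\zeta$-value by at least $1/(8d)$, and this difference is multiplied by $B^d$.
- A second *enter* letter gives $\rho\ge B/(8d)>2$.
- Applying *reset* before *enter*, or while $j+dk<e$, gives $y<0$, since $\rho<1/2$.

The only useful continuation is therefore $\mathit{enter}_j$, then $k$ loops with $j+dk=e$, then *reset*. It is strictly legal, and it forces $j$ to be the residue of $n$. The exponents of these letters sum to $e'=\mu_jn-n_*$.

If $\chi_j=1$, the result is $(B^{-e'},1)$, which represents the next code $\mu_jn$. If $\chi_j=3/4$, the result is $(B^{-e'}/2,\ 1+B^{-e'}/2)$, from which *halt* wins. ∎

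### 4.3 Affine Maps from Relays

Put

$$m=13r,\qquad v=1000m,\qquad \gamma=\frac1{10v},\qquad(\theta_1,\dots,\theta_5)=(2,4,6,8,30)\,\gamma .$$

Let $\varepsilon>0$ be a small rational. The notations $O(\cdot)$ and $\Omega(\cdot)$ in terms of $\varepsilon$ hide constants that depend only on $v$.

Let $u_k=(\cos\frac{k\pi}2,\sin\frac{k\pi}2)$. We use the spiral of row vectors

$$G_k=v^{15-k}u_k\quad(1\le k\le14),\qquad G_{15}=u_{15}+v^{-2}u_{16}.$$

Its last four vectors $F_j=G_{11+j}$ are

$$F_1=(v^3,0),\quad F_2=(0,v^2),\quad F_3=(-v,0),\quad F_4=(v^{-2},-1).$$

*The oscillator.* There is a main relay $R$, four relays $X_l$ of weight $\varepsilon$, and four relays $Y_j$ of weight $\varepsilon^2$. When these nine are off, the level rises at speed $v$. When they are on, it falls at a speed $w\in[0.99,1]$, fixed below. The relays $R$ and $X_l$ have lower threshold $0$. The $Y_j$ will have lower thresholds in $(0.98,1.01)$.

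A *departure* is a moment at which the level rises from $0$. It *carries* the signal $\xi$ if each $Y_j$ is on, with time

$$r_j(\xi)=(2j+1)\gamma-(F_j+\dots+F_4)\xi$$

remaining until its deadline. In the *faithful ascent* from such a departure, the $X_l$ are off and the $Y_j$ close punctually. Let $x^\uparrow(t)$ be its nominal level at time $t$. We set the upper thresholds

$$H(R)=x^\uparrow(\gamma)\approx0.1,\qquad H(X_l)=x^\uparrow(\theta_l)\approx0.2\,l,\qquad H(Y_j)=H_Y=x^\uparrow(\theta_5)\approx3 .$$

By Lemma 3, the closing of $Y_j$ adds the edge

$$A_j=g_j\,(F_j+\dots+F_4+A_1+\dots+A_{j-1}),\qquad g_j=\frac{\varepsilon^2}{v+(4-j)\varepsilon^2}.$$

Put $\sigma=A_1+\dots+A_4$.

When the level turns downward, $X_1,\dots,X_4$ and the four $Y_j$ taken together are five windows for the descent. We call them the *top windows*. At the turn, the tail of the $l$-th is $A_l+\dots+A_4$, which is $0$ for $l=5$. If the speed after their closings is $V$, they add the edges

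$$E_l=\frac{\varepsilon\,(A_l+\dots+A_4+E_1+\dots+E_{l-1})}{V+(4-l)\varepsilon+4\varepsilon^2}\quad(l\le4),\qquad E_5=\frac{4\varepsilon^2}{V}(E_1+\dots+E_4).$$

Put $U_l=E_l+\dots+E_5$. For $l\le4$, as $\varepsilon\to0$, the vector $vV\varepsilon^{-3}U_l$ tends to $\sum_{j\ge l}\binom{j-l+2}{2}F_j$, uniformly in $V\in[0.99,1]$. These four limits are

$$(v^3-6v+10v^{-2},\,3v^2-10),\quad(-3v+6v^{-2},\,v^2-6),\quad(-v+3v^{-2},\,-3),\quad(v^{-2},\,-1).$$

For small $\varepsilon$, therefore, $U_l$ lies in the open $l$-th quadrant for $l\le4$. The vector $U_5$ is a positive multiple of $U_1$.

*Zones.* The descent passes through *zones* $m,m-1,\dots,1$, made of relays of negative weight. Such a relay is switched on at the peak, and becomes a window when the level passes its lower threshold.

Each zone has its own clock, on which the five top windows have nominal deadlines $1+\theta_l$. We prescribe the following nominal schedule.

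| Clock | Event |
|---|---|
| $1+\theta_l$ | top window $l$ closes; this counts as block $l-5$ |
| $n+\theta_l\mp(n-1)\gamma/4$, for $n=2,3,4$ | the two windows of block $5(n-2)+l$ close |
| $4+(2j+1)\gamma$, for $j\le4$ | *output window* $j$ opens |
| $5+(2j+1)\gamma$ | output window $j$ closes, with gain $g_j$ |
| $5+\theta_l$ | a new top window $l$ opens, of size $\varepsilon$ for $l\le4$ and $4\varepsilon^2$ for $l=5$ |

The last two rows imitate a faithful ascent and apply only to zones $i>1$. In zone $1$, the output windows are the $Y_j$, and level $0$ is reached at clock $5$.

Every window opens one time unit before it closes. So the two windows of block $k$ open just before and just after block $k-5$. Output window $j$ opens just before block $11+j$.

Call a matrix $D$ *admissible* if, for all $V\in[0.99,1]$:

- for $k\le4$, $G_kD$ is a combination of $U_k$ and $U_{k+1}$ with positive coefficients;
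- $G_5D=\alpha U_5+\beta(G_1+\dots+G_4)D$ with $\alpha>0$ and $0<\beta<v^{-3}$;
- in each of these combinations, the two vectors are linearly independent.

**Lemma 5.**

1. *Every rational matrix of positive determinant is a product of $13$ rational admissible matrices.*
2. *For each rational admissible $D$ there is $\lambda_0>0$ with the following property. For all rational $0<\lambda\le\lambda_0$ and $V\in[0.99,1]$, there are rational gains for which block $k$ adds the edge $\lambda G_kD$, for $k=1,\dots,15$. Each block divides the speed by less than $1+v^{-3}$.*

*Proof.* (1) A coordinate half-axis lies in the open cone of any two vectors taken from the two adjacent open quadrants. The vector $G_1+\dots+G_4$ lies in the second quadrant. So every positive diagonal matrix is admissible, with $\beta<1/(v^4-v^2)$. By compactness in $V$, all matrices near the identity are admissible too.

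A matrix of positive determinant is a product of a positive diagonal matrix and four elementary shears. Each shear is conjugate, by a positive diagonal matrix, to a shear near the identity. This gives $1+4\cdot3$ factors.

(2) We use (1) of Sec. 4.1, in the order of the blocks. Just before block $k$, let $S_k$ and $S_k'$ be the tails of its two windows. They are the sums of the edges of the last five and the last four blocks.

For $k\le4$, we have $S_k=U_k+O(\lambda)$ and $S'_k=U_{k+1}+O(\lambda)$. So the coefficients are positive and $O(\lambda)$, uniformly in $V$.

For $k=5$, we have $S_5'=\lambda(G_1+\dots+G_4)D$ and $S_5=U_5+S'_5$. Hence $\lambda G_5D=\lambda\alpha S_5+(\beta-\lambda\alpha)S_5'$.

For $k\ge6$, the common right factor $\lambda D$ can be dropped. Then

$$S'_k=v^{15-k}(v^4-v^2)\,(u_k+v^{-1}u_{k+1}),\qquad S_k=S_k'-v^{20-k}u_{k+1}.$$

The vector $(v^4-v^2)G_k$ lies strictly between these two. So the coefficients are positive, with sum $1/(v^4-v^2)$. ∎

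*Weights.* Suppose that each zone $i$ is assigned a matrix $D_i$ of the form $\lambda D$ in Lemma 5. Let $V_i$ be the speed after block $0$ of zone $i$.

Start with $V_m=1$ and work downward. The gains determine the weights in the order in which the windows close. For $i>1$, the speed after the output windows defines $V_{i-1}+4\varepsilon+4\varepsilon^2$. In zone $1$, the speed after block $15$ defines $w$.

The absolute weights of all zone relays sum to less than $0.001$, so $w$ and all $V_i$ lie in $[0.99,1]$. The absolute weights in zones $1,\dots,i$ sum to $V_i-w$.

*Levels.* Let $w_i(t)$ be the nominal speed in zone $i$ at clock $t$. Put $t_0=P_0=0$. Define $t_i$ and $P_i$ by the linear equations

$$P_i=x^\uparrow(t_i),\qquad P_i-P_{i-1}=\int_{t_i}^{5+t_{i-1}}w_i(t)\,dt .$$

Then $4.9<P_i-P_{i-1}<5.1$ and $\theta_5<t_i<0.01$. Zone $i$ runs from level $P_i$ at clock $t_i$ down to $P_{i-1}$. The lower threshold of each of its windows is the nominal level at which that window opens. For all relays of negative weight in the zones, this threshold exceeds $1.9$.

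Given a small vector $o_i$, we finally raise the threshold of output window $j$ by the speed at its opening times $(F_j+\dots+F_4)o_i$.

A descent *enters zone $i$ with signal $\xi$* if the following hold at level $P_i$:

- the relays of zones $1,\dots,i$ are on;
- the speed is $V_i+4\varepsilon+4\varepsilon^2$;
- the five top windows have remaining times $1+\theta_l-t_i-(A_l+\dots+A_4)\xi$.

A descent with punctual windows is called *faithful*.

**Lemma 6.** *For small $\xi$ and $o_i$, a faithful descent that enters zone $i$ with signal $\xi$ enters zone $i-1$ with signal $\varphi_i(\xi)=D_i\xi+o_i$. For $i=1$, switching $R$ and the $X_l$ off at level $0$ gives a departure carrying $\varphi_1(\xi)$.*

*Proof.* The nominal events occur at distinct times, so their order persists. After block $15$, output window $j$ has tail $(F_j+\dots+F_4)D_i$. Its raised threshold makes it older by a further $(F_j+\dots+F_4)o_i$.

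At the nominal level of clock $5$, its remaining time is therefore $r_j(\varphi_i(\xi))$. For $i>1$, the rest of the zone has the same gains and the same nominal schedule as the faithful ascent to $P_{i-1}$. ∎

### 4.4 The Full System

We need one more reference path. The *fastest ascent* from a departure carrying $\xi$ has all $X_l$ on throughout. The $Y_j$ close punctually and are switched on again at $H_Y$. Its edges are the $A_j$ with $v+4\varepsilon$ in place of $v$ in the gains. Let $\sigma'$ be their sum.

Both $v\varepsilon^{-2}\sigma$ and $v\varepsilon^{-2}\sigma'$ tend to $F_1+2F_2+3F_3+4F_4$. So for small $\varepsilon$, the vector $\sigma'$ lies in the open first quadrant and $F_4+\sigma$ lies in the open fourth quadrant.

The constants are chosen in the following order.

1. Fix $\varepsilon$ small enough for all estimates, which depend only on $v$.
2. With $U_1$ taken at $V=1$, define an invertible matrix $\Theta$ and a form $\ell$ by
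$$(F_4+\sigma)\Theta\pi=-y,\qquad U_1\Theta\pi=y-2z,\qquad \ell(\pi)=-\sigma'\Theta\pi .$$
The form $\ell$ is not a multiple of $y$, so Lemma 4 gives $M_s$ and $p$.
3. With $M_0$ the identity, factor each $\Theta M_{s-1}^{-1}M_s\Theta^{-1}$ into $13$ admissible matrices. Take $\Gamma$ so large that $B^{-\Gamma}\le\lambda_0^{13}$ for the least $\lambda_0$ involved. Then the factor $B^{-(N_s-N_{s-1})}$, with $N_0=0$, can be distributed over the $13$ matrices. This gives $D_{13s-12},\dots,D_{13s}$.
4. Identify a point $\pi$ with the signal $\kappa\Theta\pi$, for a small rational $\kappa>0$. Choose offsets $o_i$ proportional to $\kappa$ such that $\varphi_1\circ\dots\circ\varphi_{13s}=f_s$ for every $s$.

The signals used below are points of plays, their images under parts of these compositions, and the preimages of $\pi_\omega$ under $\varphi_1\circ\dots\circ\varphi_i$. All are bounded multiples of $\kappa$, uniformly in $\omega$. We take $\kappa$ so small that they preserve the order of events and change times by at most $\varepsilon^4$.

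*Choosing a letter.* The relays of zones $13s-12,\dots,13s$ get the upper threshold $P_{13s}$. Suppose that a faithful ascent turns at $P_{13s}$, by switching on $R$ and the relays of zones $1,\dots,13s$. It then enters zone $13s$ with its signal. By Lemma 6, this *faithful cycle* applies $f_s$.

*Tests.* Two further relays enforce legality, and the ceiling $x_{\max}$ detects a win.

- Relay $J$ has weight $1$ and upper threshold $2v$, and is initially on. Its lower threshold is close to $w$. Choose it so that a faithful path spends time
$$1+(F_4+\sigma)\xi=1-\kappa y \tag{2}$$
below it around a departure carrying $\xi$. This is possible because that period begins near clock $4+10\gamma$, between blocks $14$ and $15$, and ends near time $10\gamma$ of the ascent. It thus contains the edges $F_4D_1,A_1,\dots,A_4$. The threshold absorbs the constant $F_4o_1$.
- Relay $K$ has weight $-1$ and lower threshold $-5$, and is initially off. Its upper threshold is close to $P_m-1$. Choose it so that the faithful cycle for $f_r$ spends time
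$$1+U_1\xi=1+\kappa(y-2z) \tag{3}$$
above it. That period contains exactly the edges $E_1,\dots,E_5$. The other faithful cycles stay below this threshold.
- Choose $x_{\max}$ so that the fastest ascent needs time
$$1+\kappa\ell(p)+\sigma'\xi=1+\kappa\big(\ell(p)-\ell(\pi)\big) \tag{4}$$
from $H(R)$ to $x_{\max}$.

The constant flow is $a_0=v-1$, and $R$ has weight $-(v+w+4\varepsilon+4\varepsilon^2)$. With $J$ on and $K$ off, all speeds are as described above.

*Input.* Add four *starter* relays, with upper threshold $2v$ and the weights of the output windows of zone $2$. The level starts at $P_1+2$. Initially on are $R$, $J$, all $X_l$ and $Y_j$, the relays of zone $1$, the five new top windows of zone $2$, and the starters.

The starters replace the output windows of zone $2$. Choose their lower thresholds, which are close to $P_1+1$, so that the faithful descent enters zone $1$ with signal $\varphi_1^{-1}(\pi_\omega)$. The first faithful departure then carries $\pi_\omega$.

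Only these four thresholds depend on $\omega$. All data are rational and computable.

### 4.5 Verification

**Proof of Thm. 1(2).** Take a strictly legal winning play. Follow the faithful initial descent, then one faithful cycle for each letter, then the fastest ascent. For the last step, leave the $X_l$ on at level $0$.

By (2) and (3), $J$ and $K$ are never enabled for a whole time unit during the faithful cycles. The same holds for $J$ at the last departure, because the $X_l$ shorten the period (2) by $\Omega(\varepsilon)$. By (4), the level exceeds $x_{\max}$ before the deadline of $R$. Stop the path there. Apart from the punctual windows, every enabled period is shorter than $1$.

Now perturb this finite path by a small $\nu>0$. Close each window $\nu$ before its deadline. Make each turn, and each other switch prescribed at a level, $\nu$ after that level is reached.

Event times depend continuously on $\nu$. For small $\nu$ the level still exceeds $x_{\max}$, relays switch only when overdue, and all enabled periods are shorter than $1-\nu/2$. After rescaling the level, Lemma 1 gives a run of $\mathbf{Par}_{1-\nu/2}$. ∎

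For Thm. 1(1), fix an arbitrary path. The level rises when $R$ is off and falls when $R$ is on. So the path alternates between ascents that reach $H(R)$ and descents that reach $0$.

Descents have speed below $4$, so the level stays in $[-4,2v)$. Hence a switch of $J$, of $K$ or of a starter is permanent. Call a departure *alive* if $J$ is on and $K$ is off. After a departure that is not alive, ascents have speed at most $v-1+8\varepsilon$ and cannot reach $x_{\max}$.

At an alive departure, all zone relays and starters are off, because the descent from level $1.9$ took more than one time unit. Let $r_1,\dots,r_4$ be the remaining times of the $Y_j$, with $r_j=0$ if $Y_j$ is off. Let $r_5$ be the remaining time of $J$, and let $r_5(\xi)$ be its value on a faithful path. The departure is:

- *covered by $\xi$* if $r_j\le r_j(\xi)$ for $j=1,\dots,5$;
- *spoilt* if some $Y_j$ is off and $r_j\le r_j(0)+8\varepsilon^2$ for $j=1,\dots,4$.

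In both cases, all $Y_j$ are off before the level reaches $0.95$.

**Lemma 7 (Spoilt departures).** *Compare an ascent from a spoilt departure with the fastest ascent, for any of our signals. No stretch of levels takes less time by more than $O(\varepsilon^4)$. Every stretch containing $[0.21,0.29]$ takes longer by $\Omega(\varepsilon^2)$. The same holds against the faithful ascent, as long as the $X_l$ are off and no $Y_j$ is switched on.*

*Proof.* Each $Y_j$ closes at most $O(\varepsilon^2)$ higher than in the reference. So the speed can exceed the reference only by $O(\varepsilon^2)$, on a length $O(\varepsilon^2)$. On $[0.21,0.29]$ one $Y_j$ is off, whereas all four are on in the reference. ∎

**Lemma 8 (Arrival).** *Suppose that at level $1.5$ a descent has all $X_l$ on. Suppose also that no zone relay has more time remaining than in the faithful descent leading to $\xi$. Then the next departure, if alive, is spoilt or covered by $\xi$.*

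*Proof.* No zone relay opens below this level. If all $Y_j$ are on at the departure, they were on throughout this part of the descent. By Lemma 2 it is nowhere faster than the reference. So $J$ and the $Y_j$ have been overdue at least as long, and the departure is covered.

Otherwise, at equal times after level $1.5$, the speed exceeds the reference by at most $4\varepsilon^2$. Each zone window therefore closes at most $4\varepsilon^2$ farther. On any stretch within $[0,1.5]$, the time saved is at most

$$(1.5+0.001)\cdot4\varepsilon^2/0.99^2<7\varepsilon^2 .$$

So the departure is spoilt. ∎

**Lemma 9 (Invariant).** *Every alive departure is spoilt, or is covered by the last point of a legal play from $\pi_\omega$.*

*Proof.* **Base case.** By Lemma 2, the initial descent is nowhere faster than the faithful one down to level $1.5$. Apply Lemma 8 with $\pi_\omega$.

**Induction step.** Consider a cycle between two alive departures, and distinguish cases by its peak.

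*Peak below $0.95$.* Relay $J$ and every $Y_j$ that is on stay overdue, and no $Y_j$ can be switched on. The remaining times only decrease, so the property is preserved.

*Peak in $[0.95,H_Y)$.* All $Y_j$ go off and stay off. The next departure is spoilt.

*Peak in $[H_Y,P_{13})$.* No zone relay can be switched on. The descent to level $1.5$ takes more than one time unit, so the $X_l$ are on by then. Apply Lemma 8 with $\pi_\omega$.

*Peak at least $P_{13}$.* Take the largest $s$ such that $P=P_{13s}$ is at most the peak. We compare with a faithful cycle for $f_s$, whose signal is specified in each case below.

Let $k$ range over the eight relays $X_l$ and $Y_j$. Let $\Delta_k$ be the time that the ascent takes from the upper threshold of $k$ to $P$. Let $C_k$ be the time from the moment the descent passes $P$ until $k$ is on. Then $C_k\le1-\Delta_k$, while in the reference $C_k^*=1-\Delta_k^*>0.9$. The distance below $P$ at which $k$ closes satisfies

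$$c_k\le\Phi_k(C):=V_{13s}\,C_k+\sum_{k'}a_{k'}\min(C_k,C_{k'}),$$

with equality in the reference. The function $\Phi_k$ is nondecreasing. Adding an amount to all its arguments raises it by at most twice that amount.

Call $X_l$ *premature* if it is on at some level in $(0,P)$ during the ascent. Call $Y_j$ premature if it is switched on during the ascent below $P$. A premature relay has $C_k=0$.

1. *No relay is premature, and the departure is covered by the last point $\pi$ of a legal play.* Take the reference with signal $\pi$. By Lemma 2 the ascent is nowhere faster, so $C\le C^*$. By Lemma 2 again, the descent from $P$ to level $1.5$ is nowhere faster.

   Since $J$ stays on, (2) gives $y\ge0$. If $s=r$, then $K$ stays off, and (3) gives $y\le2z$. So appending $f_s$ keeps the play legal. Apply Lemma 8 with $f_s(\pi)$.

2. *Some relay is premature.* Take the reference with signal $f_s^{-1}(\pi_\omega)$. Let $\eta\in\{\varepsilon,\varepsilon^2\}$ be the largest weight of a premature relay. The ascent has speed at most $v+8\eta$, and the reference has speed at least $v$. Hence $C_k\le C_k^*+8\eta/v$ for all $k$.

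   Replacing the argument of that premature relay in $C^*$ by $0$ lowers every $\Phi_k$ by at least $0.9\eta$. Therefore
$$c_k\le c_k^*-0.9\eta+16\eta/v<c_k^* .$$
   Apply Lemma 2, and then Lemma 8 with $\pi_\omega$.

3. *No relay is premature, and the departure is spoilt.* Take the reference with signal $f_s^{-1}(\pi_\omega)$. By Lemma 7, $C_k\le C_k^*+O(\varepsilon^4)$ for all $k$, and $C_{X_1}\le C_{X_1}^*-\Omega(\varepsilon^2)$.

   In the reference, $X_1$ closes first, and it has weight $\varepsilon$. Therefore
$$c_k\le c_k^*-\Omega(\varepsilon^3)+O(\varepsilon^4)<c_k^* .$$
   Apply Lemma 2, and then Lemma 8 with $\pi_\omega$. ∎

**Proof of Thm. 1(1).** The level never falls below $-4$. Suppose that an ascent exceeds $x_{\max}$. Its departure is alive, and the deadline of $R$ forces it to get from $H(R)$ to $x_{\max}$ in less than one time unit.

By Lemma 7 and (4), the departure is not spoilt. By Lemma 9, it is covered by the last point $\pi$ of a legal play. By Lemma 2, the ascent is nowhere faster than the fastest ascent with signal $\pi$. So (4) gives $\ell(\pi)>\ell(p)$. The play wins, and $\mathcal M$ halts on $\omega$ by Lemma 4. ∎

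*Outlook.* Let $\delta^*$ be the supremum of the reactivities for which a tank is safe. Thm. 1 shows that $\delta^*\ge\delta$ is undecidable. It does not exclude methods that are complete up to a margin in $\delta$, since we do not claim such a margin for the safe instances.

## 5 Related Work

The model comes from [1]. The component calculi of Müller et al. [6] instead use a loop in which control and plant alternate. Platzer [2] proved dL incomplete in general and complete relative to an oracle. Brieger, Mitsch and Platzer [7] prove relative completeness for communicating hybrid programs. Cor. 1 shows that no effective calculus is complete even for one tank with relays.

The closest lower bounds use richer controllers or more physical variables. Reachability is undecidable for timed automata with one stopwatch or skewed clock [8], and so are energy problems with one weight and four clocks [9]. These constructions have a central finite control that resets clocks and compares them with constants from both sides. Undecidability persists for rectangular automata with open guards [10]. Piecewise constant derivative systems are undecidable in dimension three [11]. Thm. 1 needs one physical variable and no central control, and the timestamps impose only upper bounds. We know of no earlier undecidability result under these restrictions.

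Imprecision often helps verification. Fränzle [12] obtains terminating procedures for systems that are robust against noise. Agrawal and Thiagarajan [13] obtain regular behavior for lazy rectangular automata that switch on a common clock. Prop. 1 is a simple region argument in this spirit.

Lemma 4 combines the coding of [3, 5] with multiplication by clocks running at different rates, as in [8]. Its clocks are the exponents of the two coordinates. The planar spiral was suggested by the two-dimensional oscillatory behavior of delay equations with monotone feedback [14], although we use no theorem from that work.

## 6 Conclusion

Giving threshold controllers separate timestamps takes the safety of one water tank from polynomial space to $\Pi^0_1$-completeness. No sound and effective extension of the rules of [1] is therefore complete for these systems, and first-order composition invariants do not always exist.

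Our construction uses many relays, with flows of very different magnitudes. It remains open how few relays suffice, and whether safety becomes decidable when the ratios between flows are bounded.
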